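# Optimal Weights of Deep ReLU Networks via a Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study norm regularized deep ReLU networks with parallel branches and give an elementary proof of the main theorem of Ergen & Pilanci (2021): for whitened data and one-hot labels, a global minimizer consists of one chain of aligned rank-one layers per class. The proof sums a scalar arithmetic-geometric mean (AM–GM) inequality, with weights controlled by Bessel's inequality. It needs no duality, no analysis of critical points, and no singular value inequality for sums or products. The original argument sets the hidden layer norms to one, and without this restriction its output weights can be suboptimal. We therefore prove both forms of the result: the printed formula for unit norms, and the unrestricted theorem, with corrected output weights, at every depth. The closed-form solution for batch normalization and its Neural Collapse geometry follow in a few lines.

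## 1. Introduction

Deep neural networks are usually trained by minimizing a non-convex loss with weight decay, and the global minimizers are rarely known explicitly. Ergen & Pilanci (2021), hereafter EP, found an exception. Their central result (Theorem 4.3 there) gives aligned, closed-form optimal weights for parallel ReLU networks of any depth, when the data is whitened and the labels are one-hot encoded. Their proof rescales the problem, passes to a semi-infinite dual, finds the maximizers of the dual constraint, and compares the primal and dual values. However, this comparison is made only after setting the hidden layer norms to one, which is a real restriction beyond two layers (see Remark 3.1).

A separate line of work relates weight decay to low-rank penalties. For parallel networks, weight decay equals an $\ell_{2/L}$ penalty on the branches (Zhang & Wang, 2023; Wang et al., 2023). Penalties of this kind are variational forms of Schatten quasi-norms (Fan et al., 2019; Giampouras et al., 2020), which the latter paper derives from the Rotfel'd–Thompson inequality (Thompson, 1976). Least squares with a Schatten penalty is in turn solved through von Neumann's trace inequality (Lu et al., 2015). Chaining these three results is the shortest complete route to the unrestricted theorem that we can assemble from the literature. For linear networks, Kamber & Parhi (2026) use such a Schatten reduction, while Dang et al. (2023) obtain related formulas by analyzing critical points. In contrast, we bound the training objective directly and prove everything we use beyond textbook facts.

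### 1.1. Our contributions

- We give a short, self-contained proof of the closed-form theorem for all depths, hidden widths, class sizes and regularization parameters (Theorem 3.1). It rests on Lemmas 1.1 and 3.1 only.
- We determine the optimal layer norms, which EP leave unspecified, and correct the output weights accordingly (Corollary 3.1). Their orthogonality condition between branches turns out to be unnecessary.
- For the unit norm problem treated in EP's proof, we obtain the printed formula by an even shorter argument (Theorem 2.1).
- As corollaries, we recover the solution for batch normalization and the aligned minimum norm solutions for deep linear networks and rank-one data (Corollaries 3.2 and 3.3).

**Table 1.** Proofs of the closed-form theorem.

| | Hidden layer norms | Tools beyond AM–GM |
|---|---|---|
| EP | set to one | Fenchel duality, extreme points of a semi-infinite constraint |
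| Chain of known results | optimized | Rotfel'd–Thompson and von Neumann inequalities |
| **Theorem 2.1** | set to one | Cauchy–Schwarz, Bessel |
| **Theorem 3.1** | optimized | one SVD, scalar Jensen, Bessel |

### 1.2. Overview of our results

**Notation:** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The Euclidean and operator norms are $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_F$, and $e_k$ is the $k$th standard basis vector. Inequalities between vectors are entrywise. The data matrix is $X\in\mathbb R^{n\times d}$. The label matrix $Y\in\mathbb R^{n\times K}$ has columns $y_k$, and we put
$$\sigma_k=\|y_k\|_2,\qquad q_k=y_k/\sigma_k .$$
For one-hot labels, the $q_k$ are nonnegative and orthonormal. We assume $\sigma_k>0$: an empty class receives a zero branch, and its column can be dropped from every lower bound below.

We use the architecture of EP, with depth $L\ge2$ and $m\ge K$ branches. Branch $j$ has weights $W_{l,j}\in\mathbb R^{m_{l-1}\times m_l}$, where $m_0=d$, $m_{L-1}=1$ and $m_L=K$. Its activations are $A_{0,j}=X$ and $A_{l,j}=(A_{l-1,j}W_{l,j})_+$ for $l\in[L-1]$. Let $A\in\mathbb R^{n\times m}$ have columns $a_j=A_{L-1,j}$, and let $B\in\mathbb R^{m\times K}$ have rows $W_{L,j}$. The output is $f_\theta(X)=AB$. For $\beta>0$, the training problem is
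$$P^*=\min_\theta\ \frac12\|f_\theta(X)-Y\|_F^2+\frac\beta2\sum_{j=1}^m\sum_{l=1}^L\|W_{l,j}\|_F^2. \tag{1}$$
We will show that (1) splits into $K$ copies of the scalar problem
$$g_L(\sigma)=\min_{t\ge0}\ (\sigma-t^L)^2+\beta Lt^2, \tag{2}$$
whose minimum exists by coercivity. Throughout, $p=1/(L-1)\in(0,1]$.

**Definition 1.** A branch is *aligned from $\rho_0$ to $\rho_L$ with scale $t\ge 0$* if its weights are $W_l=t\,\rho_{l-1}\rho_l^T$ for $l\in[L]$, where the $\rho_l\in\mathbb R^{m_l}$ are unit vectors and $\rho_1,\dots,\rho_{L-1}\ge0$.

The first lemma is the usual AM–GM bound for a product of layers (Neyshabur et al., 2015), together with the configuration that attains it. All proofs are in the Appendix.

**Lemma 1.1.**

*(a) If $\|X\|_2\le1$, then every branch satisfies $\sum_{l=1}^{L-1}\|W_{l,j}\|_F^2\ge(L-1)\|a_j\|_2^{2p}$.*

*(b) An aligned branch has $\sum_{l=1}^L\|W_l\|_F^2=Lt^2$. If $X\rho_0\ge0$, its output is $t^LX\rho_0\rho_L^T$.*

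*Both parts also hold for linear activations, where no sign conditions are needed.*

For comparison, we recall the form in which EP give their solution. They work with the rescaled problem
$$\begin{aligned}\min_{\theta,\,t}\ \ &\frac12\|f_\theta(X)-Y\|_F^2+\beta\sum_j\|W_{L,j}\|_2+\frac\beta2(L-2)\sum_jt_j^2\\ \text{s.t. }\ &\|W_{L-1,j}\|_2\le1,\quad \|W_{l,j}\|_F\le t_j\quad\forall l\in[L-2],\ \forall j\in[m],\end{aligned} \tag{3}$$
and use one branch for each class $k$, with
$$W_{l,k}=\frac{\phi_{l-1,k}}{\|\phi_{l-1,k}\|_2}\,\phi_{l,k}^T,\qquad l\in[L-1], \tag{4}$$
$$W_{L,k}=\tau_ke_k^T,\qquad \tau_k=(\sigma_k-\beta)_+. \tag{5}$$
Here $\phi_{0,k}=X^Ty_k$, the vectors $\phi_{1,k},\dots,\phi_{L-2,k}$ are nonnegative with norm $t_k$, and $\phi_{L-1,k}=1$. (EP write $e_k$ for the last of these, to record the position of the branch.) They also take the $\phi_{l,k}$ to be orthogonal across branches, which we allow but do not require. In all statements below, unlisted branches are zero.

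## 2. Warmup: Two-layer networks

We begin with $L=2$, where (2) is minimized at $t^2=(\sigma-\beta)_+$. The following bound is a factored form of singular value soft-thresholding (Cai et al., 2010). Its proof is close in spirit to the argument of Tirer & Bruna (2022) for balanced classes.

**Lemma 2.1.** *If $Y$ has orthogonal columns, then for all real matrices $A,B$ of compatible sizes,*
$$\|AB-Y\|_F^2+\beta\|B\|_F^2+\beta\|A\|_F^2\ \ge\ \sum_{k=1}^Kg_2(\sigma_k).$$

Once the hidden norms are fixed to one, depth plays no role in the lower bound. Hence, this lemma already gives what EP's primal-dual computation establishes.

**Theorem 2.1.** *Let $XX^T=I_n$, let $Y$ be one-hot encoded, and let $L\ge2$. If every $t_j$ is fixed to $1$, then the weights (4)–(5) solve (3).*

**Remark 2.1.** EP's dual certificate can be read off from this solution. The residual $\Lambda=Y-f_\theta(X)$ has orthogonal columns of norm $\min\{\sigma_k,\beta\}$, so $\|\Lambda^Ta\|_2\le\beta$ whenever $\|a\|_2\le1$. Its dual value is $\frac12\|Y\|_F^2-\frac12\|Y-\Lambda\|_F^2=\frac12\sum_k(\sigma_k^2-\tau_k^2)=\frac12\sum_kg_2(\sigma_k)$. This is the primal value without the constant $t_j$ term.

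## 3. Deep ReLU networks

We now let the hidden norms vary. By Lemma 1.1, producing an activation $a_j$ costs at least $(L-1)\|a_j\|_2^{2p}$. The next lemma shows that, at this price, nothing is gained by sharing branches between classes.

**Lemma 3.1.** *If $Y$ has orthogonal columns, then for all real matrices $A=[a_1,\dots,a_m]$ and $B$ of compatible sizes,*
$$\|AB-Y\|_F^2+\beta\|B\|_F^2+\beta(L-1)\sum_{j=1}^m\|a_j\|_2^{2p}\ \ge\ \sum_{k=1}^Kg_L(\sigma_k). \tag{6}$$

Penalties of this asymmetric form appear in Fan et al. (2019), and (6) can also be deduced from the Schatten results cited in Section 1. Our contribution is the direct proof. Since the output layer is left unbalanced, its penalty stays rotation invariant, and in the singular basis of $A$ the problem can be bounded entry by entry.

### 3.1. Regularized problem with whitened data

We can now state the main theorem.

**Theorem 3.1.** *Let $XX^T=I_n$, let $Y$ be one-hot encoded, and let $L\ge2$. For each $k\in[K]$, let $t_k^*$ minimize (2) with $\sigma=\sigma_k$. Then*
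$$W_{l,k}=t_k^*\,\rho_{l-1,k}\,\rho_{l,k}^T\quad(l\in[L]),\qquad \rho_{0,k}=\frac{X^Ty_k}{\|X^Ty_k\|_2},\quad\rho_{L,k}=e_k,$$
*is a global minimizer of (1) for every choice of nonnegative unit vectors $\rho_{1,k},\dots,\rho_{L-1,k}$. Moreover, $P^*=\frac12\sum_kg_L(\sigma_k)$.*

The proof applies unchanged to any nonnegative $Y$ with orthogonal columns. In the normalization of EP, the result reads as follows.

**Corollary 3.1.** *Under the same assumptions, (3) has optimal value $P^*$. It is solved by $t_k=t_k^*$, the hidden weights (4), and the output weights*
$$W_{L,k}=t_k^2\,e_k^T=t_k^{2-L}\big(\sigma_k-\beta t_k^{2-L}\big)e_k^T \tag{7}$$
*for the classes with $t_k^*>0$. All other branches and their $t_j$ are zero.*

**Remark 3.1.** Formula (7) agrees with (5) when $L=2$ or $t_k^*=1$, but in general the correction is necessary. Take $L=3$, $\beta=2$, $X=I_n$, and $81$ samples per class, so that $\sigma_k=9$. Aligned branches of scale $2$ give the objective value $\frac12(9-8)^2+12=12.5$ per class. The output weights (5) have norm $7$. Their penalty alone is $14$ per class in (3) and $49$ per class in (1), whatever the $t_k$ are. Thus, EP's hidden weights are optimal as stated, while their output coefficient must be replaced by (7).

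### 3.2. Regularized problem with batch normalization

We next consider arbitrary data. Let $C=I_n-\frac1n\mathbf 1\mathbf 1^T$ and
$$\mathrm{BN}_{\gamma,\alpha}(z)=\gamma\frac{Cz}{\|Cz\|_2}+\alpha\frac{\mathbf 1}{\sqrt n},$$
where the first term is zero if $Cz=0$. The last hidden activations are now $a_j=\big(\mathrm{BN}_{\gamma_j,\alpha_j}(A_{L-2,j}W_{L-1,j})\big)_+$, and the problem is
$$\min_\theta\ \frac12\|AB-Y\|_F^2+\frac\beta2\sum_{j=1}^m\big(\gamma_j^2+\alpha_j^2+\|W_{L,j}\|_2^2\big). \tag{8}$$

**Corollary 3.2.** *Let $Y$ be one-hot encoded and let $A_{L-2,k}$ have range $\mathbb R^n$ for each $k\in[K]$. Then (8) is solved by*
$$W_{L-1,k}=A_{L-2,k}^\dagger y_k,\qquad(\gamma_k,\alpha_k)=\sqrt{\tau_k}\,\Big(\|Cq_k\|_2,\ \frac{\mathbf 1^Tq_k}{\sqrt n}\Big),\qquad W_{L,k}=\sqrt{\tau_k}\,e_k^T.$$
*If all classes have size $n/K>\beta^2$, then on these $K$ branches every sample of class $k$ has the centered activation $\kappa(e_k-\mathbf 1/K)$, with a common $\kappa>0$. These vectors form a simplex equiangular tight frame.*

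Moving the factor $\sqrt{\tau_k}$ from $(\gamma_k,\alpha_k)$ to $W_{L,k}$ gives the formulas of Theorem 4.4 and Corollary 4.3 in EP. The resulting geometry is the Neural Collapse pattern of Papyan et al. (2020).

### 3.3. Minimum norm problems

Finally, letting $\beta\to0$ in (6) solves the interpolation problem
$$\min_\theta\ \sum_{j,l}\|W_{l,j}\|_F^2\quad\text{s.t.}\quad f_\theta(X)=Y. \tag{9}$$

**Corollary 3.3.** *Suppose that (9) is feasible and $Y\ne0$.*

*(a) For linear activations, let $X^\dagger Y=\sum_{k=1}^r\zeta_ku_kv_k^T$ be a compact SVD. Then (9) is solved by $r$ branches, the $k$th aligned from $u_k$ to $v_k$ with scale $\zeta_k^{1/L}$.*

*(b) For ReLU activations and $X=cx^T$ with $c\ge0$, we have $Y=cz^T$ for some $z$. Then (9) is solved by one branch aligned from $x/\|x\|_2$ to $z/\|z\|_2$ with scale $(\|z\|_2/\|x\|_2)^{1/L}$.*

These are the aligned weights of Theorems 3.1, 3.4 and 4.1 in EP, with explicit scales. Wang et al. (2023) prove the analogue of (a) for standard linear networks.

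## 4. Concluding remarks

We derived the optimal weights of deep ReLU networks on whitened data from a lower bound and a matching construction. The lower bound uses only that the data matrix and the activation do not increase norms and that the label columns are orthogonal. Whitening and the nonnegativity of the labels then make the bound attainable.

Like the theorem it proves, our argument is limited to parallel branches and the squared loss. We do not treat EP's separate claims on duality for general losses, regularized linear networks with arbitrary data, or spline interpolation with biases.

## A. Appendix

The proofs follow the order of the statements. Sections A.1 and A.3 form the complete proof of the main theorem and can be read on their own.

### A.1. Proof for a single branch

**Proof of Lemma 1.1.** (a) The activation does not increase the Frobenius norm, so $\|a_j\|_2\le\|X\|_2\prod_{l<L}\|W_{l,j}\|_F$. By AM–GM,
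$$\sum_{l<L}\|W_{l,j}\|_F^2\ \ge\ (L-1)\prod_{l<L}\|W_{l,j}\|_F^{2p}\ \ge\ (L-1)\|a_j\|_2^{2p}.$$

(b) Each layer has Frobenius norm $t$. By induction, layer $l$ computes $t^lX\rho_0\rho_l^T$. For $l<L$ this matrix is nonnegative, so the ReLU leaves it unchanged. ∎

### A.2. Proofs for the warmup

**Proof of Lemma 2.1.** Let $b_k$ be the $k$th column of $B$ and put $z_k=|q_k^TAb_k|$. Projecting onto $q_k$ gives $\|Ab_k-y_k\|_2^2\ge(\sigma_k-z_k)^2$. By Bessel's inequality, followed by AM–GM and Cauchy–Schwarz,
$$\|A\|_F^2+\|B\|_F^2\ \ge\ \sum_k\big(\|A^Tq_k\|_2^2+\|b_k\|_2^2\big)\ \ge\ 2\sum_kz_k.$$
Finally, $(\sigma_k-z_k)^2+2\beta z_k\ge g_2(\sigma_k)$ by (2). ∎

**Proof of Theorem 2.1.** We omit the constant last term of (3). At a feasible point, $\|a_j\|_2\le1$ by Lemma 1.1(a). Put $r_j=\|W_{L,j}\|_2$. Multiply $a_j$ by $\sqrt{r_j}$ and divide $W_{L,j}$ by $\sqrt{r_j}$, setting both to zero if $r_j=0$. This preserves $AB$ and gives $\|A\|_F^2+\|B\|_F^2\le2\sum_jr_j$. By Lemma 2.1, the objective is at least $\frac12\sum_kg_2(\sigma_k)$.

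Branch $k$ in (4)–(5) is aligned from $X^Tq_k$ to $e_k$ with scale one, except that its last layer is multiplied by $\tau_k$. Since $XX^Tq_k=q_k\ge0$, it outputs $\tau_kq_ke_k^T$. The objective is therefore $\frac12\sum_k[(\sigma_k-\tau_k)^2+2\beta\tau_k]=\frac12\sum_kg_2(\sigma_k)$. ∎

### A.3. Proofs for deep ReLU networks

**Proof of Lemma 3.1.** We first note that for $s,\sigma\ge0$ and real $h,c$,
$$(sh-\sigma c)^2+\beta h^2+\beta(L-1)c^2s^{2p}\ \ge\ c^2g_L(\sigma). \tag{10}$$
This is clear for $c=0$. Otherwise we may take $c=1$, since both sides are homogeneous of degree two in $(h,c)$. Put $t=|sh|^{1/L}$. Then $(sh-\sigma)^2\ge(t^L-\sigma)^2$, and AM–GM for $L$ numbers gives $h^2+(L-1)s^{2p}\ge L(h^2s^2)^{1/L}=Lt^2$. Thus (10) follows from (2).

We may assume that $A$ is square. Indeed, appending zero rows to $A$ and $Y$, or zero columns to $A$ and zero rows to $B$, changes neither side of (6). Take an SVD $A=U\operatorname{diag}(s_i)V^T$ and set
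$$h_{ik}=(V^TB)_{ik},\qquad c_{ik}=(U^Tq_k)_i.$$
Since the $q_k$ are orthonormal, $\sum_ic_{ik}^2=1$ for each $k$, and Bessel's inequality gives $\sum_kc_{ik}^2\le1$ for each $i$. The three terms of (6) satisfy
$$\|AB-Y\|_F^2=\sum_{i,k}(s_ih_{ik}-\sigma_kc_{ik})^2,\qquad\|B\|_F^2=\sum_{i,k}h_{ik}^2,$$
$$\sum_j\|a_j\|_2^{2p}=\sum_j\Big(\sum_iV_{ji}^2s_i^2\Big)^p\ \ge\ \sum_{j,i}V_{ji}^2s_i^{2p}=\sum_is_i^{2p}\ \ge\ \sum_{i,k}c_{ik}^2s_i^{2p}.$$
The first inequality is Jensen's for the concave function $x^p$, using that the rows of $V$ are unit vectors (a classical step going back to Schur, 1923). Applying (10) to each pair $(i,k)$, the left side of (6) is at least
$$\sum_{i,k}c_{ik}^2\,g_L(\sigma_k)=\sum_kg_L(\sigma_k).\qquad∎$$

**Proof of Theorem 3.1.** Since $\|X\|_2=1$, Lemma 1.1(a) shows that twice the objective in (1) is at least the left side of (6). Hence, every $\theta$ has objective at least $\frac12\sum_kg_L(\sigma_k)$.

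For the stated weights, $XX^T=I_n$ gives $\rho_{0,k}=X^Tq_k$ and $X\rho_{0,k}=q_k\ge0$. By Lemma 1.1(b), branch $k$ outputs $(t_k^*)^Lq_ke_k^T$ and has total squared norm $L(t_k^*)^2$. The objective equals
$$\frac12\sum_k\Big[\big(\sigma_k-(t_k^*)^L\big)^2+\beta L(t_k^*)^2\Big]=\frac12\sum_kg_L(\sigma_k).\qquad∎$$

### A.4. Proofs of the corollaries

**Proof of Corollary 3.1.** Take a feasible point of (3) and put $r_j=\|W_{L,j}\|_2$. Multiply $W_{L-1,j}$ by $\sqrt{r_j}$ and divide $W_{L,j}$ by $\sqrt{r_j}$, setting both to zero if $r_j=0$. The output is unchanged, and branch $j$ now has total squared norm at most $2r_j+(L-2)t_j^2$. So the value of (3) is at least $P^*$.

Conversely, take the weights of Theorem 3.1 and move the factor $t_k^*$ from layer $L-1$ to layer $L$. This gives (4), with $\phi_{l,k}=t_k^*\rho_{l,k}$ for $l\in[L-2]$, and $W_{L,k}=(t_k^*)^2e_k^T$. The penalty in (3) is $\frac\beta2L\sum_k(t_k^*)^2$, so the objective is $P^*$. A positive minimizer of (2) satisfies $t^{L-2}(\sigma-t^L)=\beta$, which gives the second equality in (7). ∎

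**Proof of Corollary 3.2.** The two terms of $\mathrm{BN}$ are orthogonal, so $\|a_j\|_2^2\le\gamma_j^2+\alpha_j^2$ for any choice of the earlier layers. By Lemma 2.1, the objective is at least $\frac12\sum_kg_2(\sigma_k)$.

The stated weights satisfy $A_{L-2,k}W_{L-1,k}=y_k$. Hence
$$a_k=\sqrt{\tau_k}\,\Big(Cq_k+\tfrac1n\mathbf 1\mathbf 1^Tq_k\Big)_+=\sqrt{\tau_k}\,q_k,\qquad\gamma_k^2+\alpha_k^2=\tau_k.$$
The objective is then $\frac12\sum_k[(\sigma_k-\tau_k)^2+2\beta\tau_k]$, which attains the bound. For equal class sizes, $[a_1,\dots,a_K]=\kappa Y$ with $\kappa=\sqrt{\tau_1}/\sigma_1>0$. Each row of $CY$ belonging to class $k$ equals $(e_k-\mathbf 1/K)^T$. ∎

**Proof of Corollary 3.3.** A minimizer $t$ of (2) satisfies $(\sigma-t^L)^2+\beta Lt^2\le\beta L\sigma^{2/L}$. As $\beta\to0$, it follows that $t\to\sigma^{1/L}$ and $g_L(\sigma)/\beta\to L\sigma^{2/L}$.

Suppose that $\|X'\|_2\le1$ and that $Z=f_\theta(X')=AB$ has singular values $\zeta_k$. Choose an orthogonal $Q$ such that $ZQ$ has orthogonal columns. Apply (6) to $A$, $BQ$ and $ZQ$, divide by $\beta$, and let $\beta\to0$. With Lemma 1.1(a), this yields
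$$\sum_{j,l}\|W_{l,j}\|_F^2\ \ge\ L\sum_k\zeta_k^{2/L}. \tag{11}$$

(a) A feasible $\theta$ satisfies $f_\theta(X^\dagger X)=X^\dagger Y$, so (11) applies with $X'=X^\dagger X$. By Lemma 1.1(b), the stated branches attain (11) and output $XX^\dagger Y$. This equals $Y$ by feasibility.

(b) Since $c\ge0$, positive homogeneity shows that every network output has the form $cz^T$. Apply (11) with $X'=X/\|X\|_2$. For feasible $\theta$, the only nonzero singular value of $Z=Y/\|X\|_2$ is $\|z\|_2/\|x\|_2$. By Lemma 1.1(b), the stated branch outputs $Y$ on $X$ and attains (11). ∎
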